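# Certainty Equivalence Coordination Over Digital Networks: Exact Data Rates for Generic Weights and an Arithmetic Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the data rate needed to coordinate identical discrete-time linear agents with unmeasurable states over a fixed directed graph with a spanning tree. The control law is prescribed: it is relative state feedback applied to estimates, each decoded from the symbols of one agent. The encoders and decoders are free and may depend on the whole weighted graph. Let $h$ be the topological entropy of one agent. For almost all edge weights, we determine, up to its boundary, the set of rates that permit inter-agent state observation and cooperative stabilization. Agent $j$ needs $(2-\theta_j)h$ bits per step, where $\theta$ is any probability vector on the roots of the graph. Stabilizability and detectability are the only other conditions. Thus, for almost all weights, every rate above $2h$ suffices whatever the size and spectrum of the network. The formula does not hold for all weights. If $h>0$ and a cycle of length at least three avoids some root, the set is strictly smaller whenever the gain of that cycle is the reciprocal of an algebraic integer, as it is for 0–1 weights.

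## I. Introduction

Much of the work on coordination over digital networks uses one architecture. Each agent broadcasts a stream of symbols, from which it and its receivers decode the same estimate of its state. The relative state feedback law is then applied to these estimates, following the Certainty Equivalence principle. Under this law, coding errors cannot move the weighted average of the states.

Carli *et al.* [1] obtained exact averaging in this way. Li *et al.* [2] showed that one bit per step suffices for integrators on any connected undirected graph, with a convergence factor that tends to one as the network grows. Rates independent of the number $N$ of agents are also known for double integrators [3] and high-order oscillators [4]. All these agents have zero entropy. Exponentially unstable agents were treated by You and Xie [5] and, with unmeasurable states on directed graphs, by Meng, Li and Zhang [6]. Both works require one gain to stabilize all the Laplacian modes simultaneously, and their numbers of quantization levels depend on the network.

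The conclusion of [6] asks whether the required rate can be bounded independently of $N$. For a single control loop the threshold is the entropy $h$ [7]. If the controllers could be redesigned, the agents could add their states along a tree, as in all-reduce schemes [8], [9], and track the result by local feedback. The Certainty Equivalence law has no such local feedback. Every correction passes through the Laplacian, so the streams must carry the solution of a Laplacian system to a precision that grows by $h$ bits per step. Standard iterations do this at a cost that grows with the condition number.

In this note we keep the control law of [6], allow general causal encoders and decoders, and prove the following.

- For almost all weights on every graph with a spanning tree, rates above $(2-\theta_j)h$ suffice under stabilizability and detectability (Theorem 1). Simultaneous stabilizability is not needed. This answers the question of [6] for almost all weights.
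- No weights permit lower rates (Theorem 2).
- For certain weights of an arithmetic nature, these rates cannot all be approached (Theorem 3). The optimal rate can therefore be discontinuous in the weights.

Theorems 1 and 3 are the main contributions. In the first, each agent quantizes to values of integer polynomials in the weights, and the network solves the Laplacian system symbolically, one coefficient at a time. Monomials in channel gains come from interference alignment [10], [11], which has also been used to diagonalize two-hop wireless networks [12]. Solving degree by degree is analogous to $p$-adic lifting [13]. Here the two ideas serve to break the algebraic loops of a cyclic network.

Theorem 3 resembles the discontinuity found in [14] for interference channels. Its proof is different: it extracts from causality an approximate coloring of projective space of the kind studied in [15], [16].

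We use the following notation. Logarithms have base 2. The transpose is denoted by $\top$, the all-ones vector by $\mathbf 1$, and the $i$th coordinate vector by $e_i$. The symbol $\|\cdot\|$ is the maximum norm, applied to the coefficients in the case of a polynomial. Entropy and mutual information are $H$ and $I$.

## II. Problem Formulation

There are $N\ge2$ agents with dynamics
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),\tag{1}$$
where $x_i(t)\in\mathbb R^n$. We assume that $A$ has spectral radius at least one, and put
$$h=\sum_{|\lambda|\ge1}\log|\lambda|,$$
the sum being over the eigenvalues of $A$ with multiplicity.

The graph $\mathscr G$ has node set $V=\{1,\dots,N\}$ and no self-loops. Agent $i$ hears the agents in $N_i$. The weight $a_{ij}$ is positive for $j\in N_i$ and zero otherwise. Write $\deg_i=\sum_ja_{ij}$ and $\mathcal L=\operatorname{diag}(\deg_i)-[a_{ij}]$.

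A *root* is an agent with a directed path to every agent. We assume that the set $V_0$ of roots is nonempty, and use these standard facts. No edge enters $V_0$ from outside. The matrix $\mathcal L$ has rank $N-1$, and $\pi^\top\mathcal L=0$ for a unique probability vector $\pi$, whose support is $V_0$. The principal submatrix $\mathcal L_U$ is nonsingular whenever $U\subset V$ omits a root.

At time $t$, agent $j$ broadcasts a symbol $s_j(t)$ from a given finite alphabet $\Sigma_j(t)$. Its *rate* is $R_j$, meaning that $\sum_{t<T}\log|\Sigma_j(t)|-R_jT$ is bounded in $T$. The main case is a fixed alphabet with $2^{R_j}$ letters. A *communication protocol* consists of Borel encoders and decoders
$$
\begin{aligned}
s_j(t)&=\Theta_{j,t}\big(y_j(0),\dots,y_j(t);\ s_i(\tau),\ i\in N_j,\ \tau<t\big),\\
\hat x_j(t)&=\Psi_{j,t}\big(s_j(0),\dots,s_j(t)\big).
\end{aligned}\tag{2}
$$
For a given gain $K$, the control law is
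$$u_i(t)=K\sum_{j\in N_i}a_{ij}\big(\hat x_j(t)-\hat x_i(t)\big).\tag{3}$$

A protocol *succeeds* at an initial state if it achieves inter-agent state observation and cooperative stabilization:
$$x_j(t)-\hat x_j(t)\to0,\qquad x_i(t)-x_j(t)\to0\qquad(i,j\in V).\tag{4}$$
The network is *locally cooperatable*, with the given gain and alphabets, if for every $C_x>0$ some protocol succeeds whenever $\max_i\|x_i(0)\|\le C_x$.

Since $\pi^\top\mathcal L=0$, success implies
$$x_i(t)-A^t\sum_j\pi_jx_j(0)\to0.\tag{5}$$

**Remark 1.** The quantized-observer protocols of [6] have the form (2), if the quantized input is counted as part of the next symbol. As in [6], every agent runs an encoder, because its own estimate enters (3). Our class is larger: an encoder may read the received symbols directly, and the design may use the whole weighted graph.

## III. Main Results

We use two assumptions.

**A1)** $(A,BK)$ is stabilizable.

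**A2)** $(A,C)$ is detectable.

A gain satisfying A1) exists exactly when $(A,B)$ is stabilizable. By the Hautus test, A1) is implied by the hypothesis of [6] that $A-\lambda BK$ is Schur stable for every nonzero eigenvalue $\lambda$ of $\mathcal L$.

Collect the free weights in a vector $a\in\mathbb R^\kappa$. We treat two cases together. In the *directed case* there is one coordinate for each edge. In the *undirected case*, $a_{ij}=a_{ji}$ and there is one coordinate for each adjacent pair.

Call $a$ *generic* if, for every integer $k\ge2$ and every $\delta>0$, there is $c>0$ such that
$$|f(a)|\ge c\,\|f\|^{-(k^\kappa-1)-\delta}\tag{6}$$
for all nonzero integer polynomials $f$ of degree less than $k$ in each variable.

Kleinbock and Margulis [17] proved the following. Let $1,f_1,\dots,f_m$ be linearly independent real analytic functions on a connected open set. Then, for almost every $a$ and every $\delta>0$, the inequality $|q_0+\sum_lq_lf_l(a)|\le\|q\|^{-m-\delta}$ has finitely many solutions with $q_0\in\mathbb Z$ and $q\in\mathbb Z^m\setminus\{0\}$. Applied to monomials, this shows that *Lebesgue-almost every $a$ is generic*.

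The proofs of Theorems 1 and 2 are in the Appendix.

**Theorem 1.** *Suppose that A1) and A2) hold, that the weights are generic, and that*
$$R_j>(2-\theta_j)h\qquad(j\in V)\tag{7}$$
*for some probability vector $\theta$ supported in $V_0$. Then:*

*(i) The network is locally cooperatable, with exponential convergence in (4).*

*(ii) Suppose that additive disturbances enter both equations of (1), and that bounds on them and on the initial states are known. Then some protocol keeps both errors in (4) bounded.*

*For arbitrary weights, (i) and (ii) hold under A1) and A2) if $R_j>Nh$ for all $j$.*

**Remark 2.** The loop (1), (3) may be unstable when $\hat x_j=x_j$. Our decoders add vanishing offsets to the estimates, and these offsets steer the agents. There is no conflict with the necessity theorems of [6], which concern the particular coders of that paper.

**Remark 3.** The proof uses genericity only to ensure that the values at $a$ of finitely many polynomials are sufficiently dense in $[-1,1]$. This is an open condition. For fixed dynamics and rates satisfying (7), the conclusions therefore hold on an open set of weights of full measure.

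The next theorem shows that (7) cannot be improved.

**Theorem 2.** *Let the weights be arbitrary. If a protocol succeeds on a neighborhood of the origin, then A1) and A2) hold, and $R_j\ge(2-\theta_j)h$ for all $j$, for some probability vector $\theta$ supported in $V_0$.*

**Corollary 1.** *Let the weights be generic.*

*(i) Under A1) and A2), the infimum of the common rates giving local cooperatability is $(2-1/N)h$ if $\mathscr G$ is strongly connected, and $2h$ otherwise. A fixed alphabet with more than $4^h$ letters suffices for every $N$.*

*(ii) Let $A=B=C=1$ and $K\ne0$, let $\mathscr G$ be strongly connected, and let all rates equal $R>0$. The infimum of the $\gamma$ for which both errors in (4) can be made $o(\gamma^t)$ on a ball of initial states about the origin is $2^{-RN/(2N-1)}$.*

*Proof.* For (i), maximize $\min_j\theta_j$ in Theorems 1 and 2. For (ii), multiplication of states, inputs, outputs and estimates by $\gamma^{-t}$ preserves the forms (2) and (3), and replaces $(A,B)$ by $(A/\gamma,B/\gamma)$. Apply (i) with $h=\log(1/\gamma)$. ∎

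It remains to ask whether genericity is needed. Put $p_{ij}=a_{ij}/\deg_i$. The *gain* of a simple directed cycle is the product of the $p_{ij}$ over its edges.

**Theorem 3.** *Let $h>0$ and $r\in V_0$. Suppose that a simple directed cycle of length at least three avoids $r$, and that its gain is the reciprocal of an algebraic integer. Then there is $\varepsilon_0>0$, depending only on the weighted graph, such that no protocol with*
$$R_r\le(1+\varepsilon_0)h,\qquad R_j\le(2+\varepsilon_0)h\quad(j\ne r)$$
*succeeds on a neighborhood of the origin. If $N_r=\emptyset$, the restriction on $R_r$ can be dropped.*

*Proof.* Let $U=V\setminus\{r\}$, and let $\phi_j\in\mathbb R^U$ be the rows of $\mathcal L_U^{-1}$. Then
$$e_i=\deg_i\Big(\phi_i-\sum_{j\in U}p_{ij}\phi_j\Big)\qquad(i\in U).\tag{8}$$

Suppose that a protocol succeeds at the stated rates, with some $\varepsilon>0$ in place of $\varepsilon_0$. Put $\varepsilon'=0$ if $N_r=\emptyset$, and $\varepsilon'=\varepsilon$ otherwise. Lemma A.4 gives numbers $\alpha_i(W)\ge0$, for $i\in U$ and subspaces $W\subseteq\mathbb R^U$, that are nondecreasing in $W$ and satisfy
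$$
\begin{gathered}
\dim W-\varepsilon'\le\sum_{i\in U}\alpha_i(W)\le\dim W,\\
\alpha_i(e_i)\ge1-\varepsilon',\qquad\alpha_i(\phi_i)\ge1-\varepsilon-2\varepsilon'.
\end{gathered}\tag{9}
$$
Here a nonzero vector stands for the line it spans. Informally, $\alpha_i(W)$ is the share of the information about $W$ that agent $i$ is the first to reveal.

Say that a nonzero vector $\psi$ has *color* $i$ if these properties force its *defect* $1-\alpha_i(\psi)$ to be at most $c\varepsilon$, where $c$ depends only on $\psi$ and the weighted graph. Both $e_i$ and $\phi_i$ have color $i$. It suffices to find a vector with two colors, since (9) then gives $1\le c'\varepsilon$ for a constant $c'$ of the same kind.

*Step 1: an intersection rule.* Let $W$ be spanned by vectors $\psi_j$, $j\in J$, where $\psi_j$ has color $j$. For nonzero $\psi\in W$,
$$\sum_{k\notin J}\alpha_k(\psi)\le\dim W-\sum_{j\in J}\alpha_j(W)\le\sum_{j\in J}\big(1-\alpha_j(\psi_j)\big).$$
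Consequently, a nonzero vector lying in two such spans, whose color sets meet in $\{i\}$, has color $i$. Its defect is at most $\varepsilon'$ plus the defects of the vectors in both spanning families.

*Step 2: arithmetic on colors.* For $i\ne k$, define
$$\Gamma_{ik}=\{t\in\mathbb R:\ \phi_i-t\phi_k\text{ has color }i\}.$$
This set contains $0$. It also contains $p_{ik}$, because by (8) the vector $\phi_i-p_{ik}\phi_k$ lies both in $\operatorname{span}(\phi_i,\phi_k)$ and in the span of $e_i$ and the $\phi_j$ with $j\ne i,k$.

For distinct $i,j,k$, we claim that
$$t\in\Gamma_{ik},\quad s\in\Gamma_{ij},\quad s'\in\Gamma_{jk}\quad\Longrightarrow\quad t\pm ss'\in\Gamma_{ik}.\tag{10}$$
Indeed, Step 1 gives color $i$ to
$$
\begin{aligned}
\psi_+&=(\phi_i-t\phi_k)-s\phi_j=(\phi_i-s\phi_j)-t\phi_k,\\
\psi_-&=(\phi_i-t\phi_k)-s(\phi_j-s'\phi_k)=(\phi_i-s\phi_j)-(t-ss')\phi_k.
\end{aligned}
$$
It then gives color $i$ to
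$$
\begin{aligned}
\psi_++s(\phi_j-s'\phi_k)&=\phi_i-(t+ss')\phi_k,\\
\psi_-+s\phi_j&=\phi_i-(t-ss')\phi_k.
\end{aligned}
$$

*Step 3: going around the cycle.* Label its agents $1,\dots,\ell$, so that $i$ hears $i+1$ and $\ell$ hears $1$. Put
$$t_1=p_{12},\qquad t_2=p_{23}\cdots p_{\ell-1,\ell},\qquad t_3=p_{\ell1}.$$
The gain is $\omega=t_1t_2t_3$. By (10) with $t=0$, we have $t_2\in\Gamma_{2\ell}$ and $t_3t_1\in\Gamma_{\ell2}$.

If $s\in\Gamma_{12}$, then $st_2\in\Gamma_{1\ell}$, and hence $s\omega\in\Gamma_{12}$. Thus $\omega^kt_1\in\Gamma_{12}$ for all $k\ge0$. Repeated use of (10) gives
$$t_1t_2\,\mathbb Z[\omega]\subseteq\Gamma_{1\ell}.$$

A monic integer equation for $1/\omega$, multiplied by a power of $\omega$, shows that $1/\omega\in\mathbb Z[\omega]$. Therefore $1/t_3\in\Gamma_{1\ell}$, so $\phi_1-\phi_\ell/t_3$ has color $1$. This vector is parallel to $\phi_\ell-t_3\phi_1$, which has color $\ell$. ∎

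**Remark 4.** With 0–1 weights, every cycle gain is the reciprocal of an integer. Moreover, on any graph with a cycle of length at least three avoiding a root, the weights covered by Theorem 3 are dense. Indeed, some edge enters the cycle from outside, the gain is continuous and strictly decreasing in the weight of that edge, and the real algebraic integers are dense.

## IV. Example

Let $A=5$ and $B=C=K=1$, so that $h=\log5$. By Corollary 1, an alphabet of 26 letters suffices on every graph with a spanning tree, for almost all weights.

Now take four agents with
$$N_1=\{2,4\},\qquad N_2=\{3,4\},\qquad N_3=\{1,4\},\qquad N_4=\emptyset.$$
With unit weights, the nonzero Laplacian eigenvalues are $1$ and $(5\pm\sqrt{-3})/2$. No real gain $K$ makes $|5-\lambda K|<1$ for all three, and the same is true for nearby weights. Hence the sufficient condition of [6] fails there.

To see how the code works, give weight $1$ to the edges leaving agent 4 and weight $w$ to the cycle. Agent $i\le3$ holds an integer polynomial $f_i(w)$ with $k$ coefficients. With indices modulo 3, the agents solve
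$$g_i=(1+3w+3w^2)f_i-w(g_i-g_{i+1}).$$
Each coefficient of $g_i$ depends only on $f_i$ and on lower coefficients that have already been broadcast. The recursion stops after $k+2$ coefficients, because
$$g_i=(1+w)^2f_i+w(1+w)f_{i+1}+w^2f_{i+2}.$$
For generic $w$, the value $f_i(w)$ carries nearly all the information in the $k$ coefficients, so the relative overhead vanishes as $k$ grows. At $w=1$, it retains only their sum.

No other code avoids a loss at unit weights. In the proof of Theorem 3, we have $\varepsilon'=0$, and $e_i=2\phi_i-\phi_{i+1}$ has defect zero. The defect of $\phi_1$ is at most $\varepsilon$. Passing from $\phi_1-t\phi_3$ to $\phi_1-(t+\tfrac14)\phi_3$ through $\psi_+$ adds at most $4\varepsilon$. Eight steps reach $-e_3$, for which $\alpha_1=0$. Hence $1\le33\varepsilon$, and some agent needs a rate of at least $(2+\tfrac1{33})h$.

Since $5^{2+1/33}>26$, the 26-letter alphabet fails at unit weights, although it suffices for almost every perturbation of them.

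## V. Conclusion

For almost all weights, we determined the data rates of Certainty Equivalence coordination, up to the boundary of the rate region. They depend only on the entropy of an agent and on the set of roots. We also showed that arithmetic relations among the weights can force higher rates.

The question of [6] is not settled here for all weights. For exceptional weights, including 0–1 weights, our general upper bound is $Nh$, and we do not know whether a constant multiple of $h$ suffices. Our codes also use the exact weights and very long blocks, so their delays and transients depend on the network even though their rates do not.

## Appendix

Let $F\in\mathbb R^{d\times d}$ be the real Jordan form of the part of $A$ with eigenvalues of modulus at least one. Choose $\Pi$ and $\Pi^+$ such that
$$\Pi A=F\Pi,\qquad A\Pi^+=\Pi^+F,\qquad\Pi\Pi^+=I_d.$$
The kernel of $\Pi$ is the stable subspace of $A$. Let $h_\mu$ be the logarithm of the eigenvalue modulus belonging to coordinate $\mu$, so that $\sum_\mu h_\mu=h$.

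Let $\mathcal P(k,Q)$ be the set of integer polynomials in $\kappa$ variables, of degree less than $k$ in each, with $\|f\|\le Q$.

**Lemma A.1.** *Let $a$ be generic, $k\ge2$, $m=k^\kappa-1$ and $\delta>0$. For all large $Q$, every $y\in[-1,1]$ satisfies $|y-f(a)|<Q^{-m/(1+2\delta)}$ for some $f\in\mathcal P(k,Q)$.*

*Proof.* This is a standard transference argument. Identify real polynomials of these degrees with $\mathbb R^{m+1}$. With $c$ from (6) and $X$ large, consider the symmetric convex body
$$\mathcal K=\{f:\ \|f\|\le X,\ |f(a)|\le\tfrac c2X^{-m-\delta}\}.$$
It contains no nonzero integer point, so its successive minima are at least one. Using $f(a)$ and the nonconstant coefficients as coordinates shows that its volume is at least a constant times $X^{-\delta}$.

By Minkowski's second theorem [18], the product of the successive minima is at most $2^{m+1}/\operatorname{vol}\mathcal K$. Thus $c_1X^\delta\mathcal K$ contains $m+1$ independent integer points, for a constant $c_1$.

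Expand the constant polynomial $y$ in this basis and round the coordinates. This gives an integer polynomial $f$ with $f-y\in c_2X^\delta\mathcal K$. Hence $\|f\|\le1+c_2X^{1+\delta}$ and $|f(a)-y|=O(X^{-m})$. Choose $X$ so that $Q=1+c_2X^{1+\delta}$. ∎

**Lemma A.2.** *Let $a$ be generic and $\varepsilon>0$. There are $b>0$ and a finite set $\mathcal D\subset\mathbb R$, within distance $2^{-b}$ of every point of $[-1,1]$, with the following property. For each root $r$ there is a broadcast scheme on $\mathscr G$, with finitely many rounds and fixed message lengths, in which agent $i$ starts from $z_i\in\mathcal D$, and:*

*(i) Agent $r$ sends at most $(1+\varepsilon)b$ bits, and every other agent sends at most $2(1+\varepsilon)b$ bits.*

*(ii) The bits of agent $j$ alone determine $\bar z=\pi^\top z$ and a number $v_j$, where*
$$\mathcal Lv=z-\bar z\mathbf 1.\tag{A.1}$$

*Proof.* Replace the free weights by indeterminates $w$, obtaining $\mathcal L(w)$. Let $U=V\setminus\{r\}$ and $\Delta=\det\mathcal L_U(w)$. Put $\mathcal D=\{f(a):f\in\mathcal P(k,Q)\}$, with $k$ and $Q$ chosen below. Agent $i$ selects $f_i\in\mathcal P(k,Q)$ with $f_i(a)=z_i$. Define
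$$g_U=\operatorname{adj}(\mathcal L_U(w))f_U,\qquad g_r=0,\qquad\sigma=\Delta f_r+\sum_{j\in N_r}w_{rj}g_j.$$
Then
$$\mathcal L(w)g=\Delta f-\sigma e_r.\tag{A.2}$$
Each $g_i$, and also $\sigma$, is a linear combination of the $f_j$ whose coefficients are fixed integer polynomials of degree at most $N-1$. They therefore belong to $\mathcal P(k+N,c_0Q)$, where $c_0$ depends only on the edge set.

*The schedule.* Choose a spanning tree directed away from $r$. Let $i'$ be the parent of $i$, and $\ell_i\le N-1$ its depth. Grade the polynomial ring by giving degree $\ell_i$ to $w_{ii'}$ and degree $N$ to all remaining variables.

For $j\in N_i\setminus\{i'\}$, the variable $w_{ij}$ has degree greater than $\ell_i$. Its degree is $N$, except in the undirected case when $j$ is a child of $i$, where it is $\ell_i+1$.

Row $i\ne r$ of (A.2) reads
$$w_{ii'}(g_i-g_{i'})=\Delta f_i-\sum_{j\in N_i\setminus\{i'\}}w_{ij}(g_i-g_j).$$
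Take the homogeneous parts of degree $l+\ell_i$. They determine the degree-$l$ part of $g_i$ from $f_i$, the degree-$l$ part of $g_{i'}$, and parts of degree less than $l$ of $g_i$ and of the $g_j$ with $j\in N_i$.

For $l=0,1,\dots$, the agents can therefore compute and broadcast their degree-$l$ parts in order of depth. Each coefficient is sent once. Afterwards agent $r$ computes $\sigma$, and every agent broadcasts $\sigma$ once, again in order of depth.

*The outputs.* Evaluating (A.2) at $a$ and multiplying by $\pi^\top$ gives
$$\bar z=\pi_r\sigma(a)/\Delta(a).$$
Fix $\zeta\in\mathbb R^N$ with $\mathcal L\zeta=e_r-\pi_r\mathbf 1$. It exists because the right side is orthogonal to $\pi$. Then
$$v_j=\frac{g_j(a)+\sigma(a)\zeta_j}{\Delta(a)}$$
depends only on the bits of agent $j$, and (A.2) gives (A.1).

*The cost.* One polynomial takes $(k+N)^\kappa\lceil\log(2c_0Q+1)\rceil$ bits. Lemma A.1 allows $b=(k^\kappa-1)(\log Q)/(1+2\delta)$. As $Q\to\infty$, the ratio tends to
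$$(1+2\delta)\frac{(k+N)^\kappa}{k^\kappa-1}.$$
This is less than $1+\varepsilon$ for small $\delta$ and large $k$. ∎

**Proof of Theorem 1.** We first prove (ii) for generic weights. Since (7) is strict, we may take $\theta$ rational and choose $\varepsilon>0$ with
$$R_j>(2-\theta_j)(1+\varepsilon)(h+d\varepsilon)\qquad(j\in V).$$
Take $b$ and $\mathcal D$ from Lemma A.2, and let $D$ bound the number of rounds for all roots.

*Step 1: frames.* Divide time into frames $[\nu T,(\nu+1)T)$, with $T\ge d$ large. Fix a common denominator of $\theta$, and let $J_\mu$ be its least multiple satisfying $bJ_\mu\ge(h_\mu+\varepsilon)T$. Put $J=\sum_\mu J_\mu$.

A *batch* consists of $J$ parallel runs of Lemma A.2, of which $\theta_rJ$ use root $r$. It costs agent $j$ at most
$$(2-\theta_j)(1+\varepsilon)bJ=(2-\theta_j)(1+\varepsilon)(h+d\varepsilon)T+O(1)$$
bits. Start one batch in each frame, and advance every unfinished batch by one round per frame. A frame then carries at most one copy of each round, so its load is at most the cost of one batch. For large $T$ this fits the alphabets. Batch $\nu$ is complete at time $(\nu+D)T$.

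*Step 2: encoders.* Define the free response
$$\chi_i(t)=\Pi x_i(t)-\sum_{\tau<t}F^{t-1-\tau}\Pi Bu_i(\tau).$$
The difference $\chi_i(t+1)-F\chi_i(t)$ is bounded. Agent $i$ knows its past inputs. By A2), a Luenberger observer gives it an estimate $\tilde\chi_i(t)$ whose error has a bound independent of the protocol.

Starting from $\hat\chi_i(-1)=0$, the agent updates
$$\hat\chi_i(\nu)=F^T\hat\chi_i(\nu-1)+q_i(\nu),$$
where $q_i(\nu)$ quantizes the innovation $\tilde\chi_i(\nu T)-F^T\hat\chi_i(\nu-1)$. Coordinate $\mu$ of $q_i(\nu)$ has the form
$$\rho\sum_{l=1}^{J_\mu}2^{bl}z^{(l)},\qquad z^{(l)}\in\mathcal D.$$
Choosing the digits greedily, from $l=J_\mu$ downwards, gives error at most $\rho$ whenever that coordinate of the innovation has modulus at most $\rho2^{bJ_\mu}$.

If the previous quantization error was at most $\rho$, this modulus is at most
$$c_3T^d2^{h_\mu T}\rho+c_4(T),$$
where $c_3$ depends only on $F$ and $c_4(T)$ does not depend on $\rho$. We take $c_4(T)$ large enough to bound the first innovation too. Choose $T$ with $2c_3T^d\le2^{\varepsilon T}$, and then $\rho\ge2c_4(T)$. By induction, the quantizer never saturates. Hence $\chi_i(\nu T)-\hat\chi_i(\nu)$ is bounded.

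*Step 3: decoders.* Batch $\nu$ processes the $J$ digit positions of the $q_i(\nu)$. By linearity of (A.1), stream $j$ determines $\bar q(\nu)=\sum_i\pi_iq_i(\nu)$ and a vector $v_j(\nu)$ from a fixed finite set, with
$$\sum_j\mathcal L_{ij}v_j(\nu)=q_i(\nu)-\bar q(\nu).$$
It therefore also determines $\bar\chi(\nu)=\sum_i\pi_i\hat\chi_i(\nu)$.

Set $\hat x_j=0$ in the first $D$ frames. In frame $\nu+D$, set
$$\hat x_j(t)=\Pi^+F^{t-\nu T}\bar\chi(\nu)+\eta_j(t),$$
where the offsets $\eta_j(t)$ are fixed linear functions of $v_j(\nu)$ such that
$$\sum_{t=(\nu+D)T}^{(\nu+D+1)T-1}F^{(\nu+D+1)T-1-t}\,\Pi BK\eta_j(t)=F^{(D+1)T}v_j(\nu).$$
Such offsets exist because A1) makes $(F,\Pi BK)$ controllable. They are bounded.

*Step 4: the closed loop.* The first term of $\hat x_j$ is the same for all agents. Thus $u_i=-K\sum_j\mathcal L_{ij}\eta_j$, which is bounded. Summing the effects of batches $0,\dots,\nu$ gives, at $t=(\nu+D+1)T$,
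$$\Pi x_i(t)=\big[\chi_i(t)-F^{(D+1)T}\hat\chi_i(\nu)\big]+F^{(D+1)T}\bar\chi(\nu).$$
The bracket is bounded by Step 2. The last term differs from $\Pi\hat x_j(t)$ by the bounded vector $F^{DT}\bar q(\nu+1)+\Pi\eta_j(t)$.

So $\Pi(x_i-\hat x_j)$ is bounded at frame boundaries, and hence within frames. The stable components of $x_i$ and $\hat x_j$ are bounded as well. Thus $x_i-\hat x_j$ is bounded for all $i,j$, which proves (ii).

*Step 5: convergence.* Choose $\gamma<1$ so close to one that A1), A2) and the strict rate inequalities hold for $(A/\gamma,B/\gamma,C)$. Apply (ii), with zero disturbances, to the signals multiplied by $\gamma^{-t}$. Both errors in (4) are then $O(\gamma^t)$, which proves (i).

*Step 6: arbitrary weights.* Replace Lemma A.2 by flooding. Take a large integer $b$ and $\mathcal D=2^{-b}\mathbb Z\cap[-1,1]$. Each agent broadcasts, once, its own digit and the digit of every agent that has a path to it. This costs at most $N(b+2)$ bits.

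The matrix $M=\mathcal L+\mathbf 1\pi^\top$ is nonsingular, and $v=M^{-1}z$ satisfies (A.1). Since $M^{-1}$ is a polynomial in $M$, its $(j,i)$ entry vanishes unless $i=j$ or $i$ has a path to $j$. So stream $j$ determines $v_j$ and $\bar z$. Steps 1–5 now apply whenever all $R_j>Nh$. ∎

For the converse results, suppose that $h>0$ and fix a protocol that succeeds near the origin. Take $x_i(0)=\Pi^+\xi_i$, with the $\xi_i$ independent and uniform on a small cube about zero. From now on $T\to\infty$ is a time horizon.

Write $S_j=(s_j(0),\dots,s_j(T))$ and $S=(S_j)_{j\in V}$, so that $H(S_j)\le R_jT+O(1)$. For $\psi\in\mathbb R^N$, put
$$[\psi]=\Big\lfloor F^T\sum_i\psi_i\xi_i\Big\rfloor\in\mathbb Z^d.$$
For a finite set $P$ of vectors, put $[P]=([\psi])_{\psi\in P}$. Vectors indexed by a subset of $V$ are padded with zeros.

**Lemma A.3.**

*(i) $H([P])=\operatorname{rank}(P)\,hT+o(T)$. If $P'\subset\operatorname{span}P$, then $H([P']\mid[P])=O(1)$.*

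*(ii) $H([\pi]\mid S_j)=o(T)$ for every $j$.*

*(iii) Let $U\subset V$ omit a root, let $Y=(S_k)_{k\notin U}$, and let $\phi_j$ be the rows of $\mathcal L_U^{-1}$. For $j\in U$,*
$$H([\phi_j]\mid S_j,Y)=o(T),\qquad H(S_j\mid Y)\le(R_j-h)T+o(T).$$

*Proof.* (i) Since $\|F^{-T}\|=O(T^d)$, the unit cubes corresponding to the values of $[\psi]$ lie in the image under $F^T$ of a ball of radius $O(T^d)$. So $[\psi]$ takes at most $2^{hT+o(T)}$ values.

If $P$ is linearly independent, the vectors $\sum_i\psi_i\xi_i$, $\psi\in P$, have a bounded joint density. Each value of $[P]$ then has probability $O(2^{-|P|hT})$. Finally, if $\psi\in\operatorname{span}P$, then $[P]$ determines $[\psi]$ up to a bounded number of possibilities. These facts give (i).

(ii) Suppose that a function of a random variable $Z$ approximates $F^T\sum_i\psi_i\xi_i$ with an error tending to zero in probability. Outside an event of probability $o(1)$, it leaves at most $3^d$ possibilities for $[\psi]$. By the count in (i),
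$$H([\psi]\mid Z)\le1+d\log3+o(1)\,O(T)=o(T).\tag{A.3}$$
By (4) and (5), $\Pi\hat x_j(T)$ is such an approximation for $\psi=\pi$.

(iii) The vector $\Lambda_k=\sum_{t<T}F^{T-1-t}\Pi BK\hat x_k(t)$ is a function of $S_k$. Equations (1) and (3) give
$$F^T\xi_i=\sum_{k\in U}\mathcal L_{ik}\Lambda_k+\Big(\sum_{k\notin U}\mathcal L_{ik}\Lambda_k+\Pi x_i(T)\Big).$$
By (4), we can replace $x_i(T)$ by $\hat x_r(T)$, for some $r\notin U$, with vanishing error. The parenthesis then becomes a function of $Y$. Multiply these equations, for $i\in U$, by $\mathcal L_U^{-1}$ and use (A.3). This gives the first assertion. The second follows from
$$I(S_j;Y)\ge H([\pi])-H([\pi]\mid S_j)-H([\pi]\mid Y)=hT-o(T).\qquad∎$$

**Proof of Theorem 2.** If A1) fails, there is a nonzero complex row vector $\psi$ with $\psi A=\lambda\psi$, $|\lambda|\ge1$ and $\psi BK=0$. Then $\psi(x_1(t)-x_2(t))=\lambda^t\psi(x_1(0)-x_2(0))$, which contradicts (4).

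If A2) fails, there is an arbitrarily small unobservable $x_0$ with $A^tx_0\not\to0$. Adding it to $x_1(0)$ changes no symbol or input, but changes $x_1(t)$ by $A^tx_0$. This also contradicts (4).

The rate bound is trivial if $h=0$, so let $h>0$. First apply Lemma A.3 with $U=V\setminus V_0$. Here $Y$ depends only on the initial states of the roots, so it is independent of $[\phi_j]$. Hence $H(S_j\mid Y)\ge hT-o(T)$, and $R_j\ge2h$ for $j\notin V_0$.

Now let $J=\{j:R_j<2h\}\subseteq V_0$. If $J$ is empty, any $\theta$ works. Otherwise choose $r\in J$ and take $U=V\setminus\{r\}$. Since $\pi_r>0$, the vectors $\pi$ and $\phi_j$, $j\in J\setminus\{r\}$, are linearly independent. Lemma A.3 therefore gives
$$\sum_{j\in J}H(S_j\mid[\pi])\ge H\big((S_j)_{j\in J}\mid[\pi]\big)\ge(|J|-1)hT-o(T).$$
It also gives $H(S_j\mid[\pi])\le(R_j-h)T+o(T)$. Thus $\sum_{j\in J}(2-R_j/h)\le1$. Choose a probability vector $\theta$ on $V_0$ with $\theta_j\ge2-R_j/h$ for $j\in J$. ∎

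**Lemma A.4.** *Let $r\in V_0$ and $U=V\setminus\{r\}$, and suppose that $R_j\le(2+\varepsilon)h$ for $j\in U$. If $N_r=\emptyset$, put $\varepsilon'=0$. Otherwise suppose that $R_r\le(1+\varepsilon)h$, and put $\varepsilon'=\varepsilon$. Then there are nonnegative, nondecreasing functions $\alpha_i$ on the subspaces of $\mathbb R^U$ that satisfy (9).*

*Proof.* Order the symbols by time and then by agent. Let $S^{<i,t}$ be those preceding $s_i(t)$, and define
$$\mathsf I_i(Z\mid Y)=\sum_{t\le T}I\big(s_i(t);Z\mid S^{<i,t},Y\big).$$
We omit $Y$ when there is no further conditioning. The chain rule gives, for discrete $Z$ and $Z'$,
$$
\begin{gathered}
\sum_{i\in V}\mathsf I_i(Z\mid Y)=I(S;Z\mid Y),\\
\mathsf I_i(Z\mid Y)\le\mathsf I_i(Z'\mid Y)+H(Z\mid Z',Y),\\
\mathsf I_i(Z)-\mathsf I_i(Y)\le\mathsf I_i(Z\mid Y)\le\mathsf I_i(S_i\mid Y).
\end{gathered}\tag{A.4}
$$

Given the preceding symbols, $s_i(t)$ is a function of $\xi_i$. So the initial states producing a given initial segment of symbols form a product set. This is the rectangle property of communication protocols [19]. The $\xi_i$ remain independent given the segment, and hence $\mathsf I_k(\xi_i)=0$ for $k\ne i$.

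The vectors $\pi$ and $\phi_j$, $j\in U$, span $\mathbb R^N$. By Lemma A.3, $H([P]\mid S)=o(T)$ for every finite $P$. It follows that
$$\mathsf I_i([e_i])=hT+o(T)\qquad(i\in V).\tag{A.5}$$

Take $Y=S_r$. For $i\in U$ and finite $P\subset\mathbb R^U$, we claim that
$$\mathsf I_i(Y)\le\varepsilon'hT+o(T),\qquad I([P];Y)\le\varepsilon'hT+o(T).\tag{A.6}$$
If $N_r=\emptyset$, then $Y$ is a function of $\xi_r$, and both left sides vanish. Otherwise, (A.4) and (A.5) give
$$\mathsf I_i(Y)\le H(S_r)-\mathsf I_r(S_r)\le H(S_r)-\mathsf I_r([e_r])\le\varepsilon hT+o(T).$$
Also $\pi\notin\operatorname{span}P$, so Lemma A.3 gives
$$I([P];Y)\le I([P];[\pi])+H(S_r\mid[\pi])\le\varepsilon hT+o(T).$$

Fix a basis $P_W$ of each subspace $W$, and define
$$\alpha_i(W)=\lim_T\frac{\mathsf I_i([P_W]\mid Y)}{hT}.$$
These sequences are bounded, and all limits are taken along one free ultrafilter.

Monotonicity follows from the second line of (A.4) and Lemma A.3(i). Since $\mathsf I_r(\cdot\mid Y)=0$,
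$$\sum_{i\in U}\mathsf I_i([P_W]\mid Y)=H([P_W]\mid Y)-o(T).$$
With (A.6), this gives the first line of (9). The bound $\alpha_i(e_i)\ge1-\varepsilon'$ follows from (A.4)–(A.6).

Finally, (A.4) and Lemma A.3(iii) give
$$
\begin{aligned}
\sum_{k\ne i}\mathsf I_k([\phi_i]\mid Y)
&\le\sum_{k\ne i}\mathsf I_k(S_i\mid Y)+o(T)\\
&=H(S_i\mid Y)-\mathsf I_i(S_i\mid Y)+o(T)\\
&\le(1+\varepsilon)hT-\mathsf I_i([e_i]\mid Y)+o(T).
\end{aligned}
$$
Thus $\sum_{k\ne i}\alpha_k(\phi_i)\le\varepsilon+\varepsilon'$, and $\alpha_i(\phi_i)\ge1-\varepsilon-2\varepsilon'$. ∎

## References

[1] R. Carli, F. Bullo, and S. Zampieri, "Quantized average consensus via dynamic coding/decoding schemes," *Int. J. Robust and Nonlinear Control*, vol. 20, no. 2, pp. 156–175, 2010.

[2] T. Li, M. Fu, L. Xie, and J. F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Automatic Control*, vol. 56, no. 2, pp. 279–292, 2011.

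[3] T. Li and L. Xie, "Distributed coordination of multi-agent systems with quantized-observer based encoding-decoding," *IEEE Trans. Automatic Control*, vol. 57, no. 12, pp. 3023–3037, 2012.

[4] Z. Qiu, L. Xie, and Y. Hong, "Data rate for distributed consensus of multi-agent systems with high order oscillator dynamics," arXiv:1609.09206, 2016.

[5] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automatic Control*, vol. 56, no. 10, pp. 2262–2275, 2011.

[6] Y. Meng, T. Li, and J. F. Zhang, "Coordination over multi-agent networks with unmeasurable states and finite-level quantization," arXiv:1505.03259, 2015.

[7] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Automatic Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[8] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

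[9] R. Yang, "A theory of collective communications," arXiv:2612.45381.

[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Information Theory*, vol. 54, no. 8, pp. 3425–3441, 2008.

[11] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Information Theory*, vol. 60, no. 8, pp. 4799–4810, 2014.

[12] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Information Theory*, vol. 60, no. 5, pp. 2417–2431, 2014.

[13] J. D. Dixon, "Exact solution of linear equations using p-adic expansions," *Numerische Mathematik*, vol. 40, pp. 137–141, 1982.

[14] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Information Theory*, vol. 55, no. 11, pp. 4932–4946, 2009.

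[15] P. Monsky, "On dividing a square into triangles," *American Mathematical Monthly*, vol. 77, no. 2, pp. 161–164, 1970.

[16] A. W. Hales and E. G. Straus, "Projective colorings," *Pacific J. Mathematics*, vol. 99, no. 1, pp. 31–43, 1982.

[17] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Annals of Mathematics*, vol. 148, no. 1, pp. 339–360, 1998.

[18] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Berlin: Springer, 1959.

[19] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge: Cambridge University Press, 1997.
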